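\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\T}{{\sf T}}
\newcommand{\Sym}{\mathbf{S}}
\newcommand{\Dg}{\mathbf{D}}
\newcommand{\St}{\mathbf{St}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\nO}{\nu_{\rm SDO}}
\newcommand{\nS}{\nu_{\rm SD}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\ord}{ord}

\begin{document}

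\title[Projective diagonalization in nearly optimal dimension]{Projective simultaneous diagonalization of three or more symmetric matrices in nearly optimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{simultaneous diagonalization, projective simultaneous diagonalization, commuting extension, partially symmetric tensor rank, quadratically constrained quadratic programming}

\subjclass[2020]{15A20, 15A27, 15A69, 14P10, 90C20}

\begin{abstract}
Any $L$ real symmetric $m\times m$ matrices are the leading blocks of commuting symmetric $n\times n$ matrices once $n$ is large. Ding, Li and Zhang showed that $n=Lm$ suffices, and asked for the smallest $n$ that works for all sets. A parameter count gives the lower bound $g(m,L)=(L+1)m(m+1)/(2(m+L))$. We prove that, for every $m$ and every $L\geq3$, the smallest $n$ is at most $g(m,L)+17L$. The error is independent of the size of the matrices, and no genericity is assumed. In particular, the answer is $(L+1)m/2-L^2/2+O(L)$ for $m\geq L^2$, and it is asymptotic to $g(m,L)$ as $m\to\infty$, uniformly in $L\geq3$. For the non-orthogonal version of the question, we determine the dimension within $17L$ for almost all sets of $L\geq4$ matrices, and within $m/2+17L$ in the worst case for $L\geq3$.
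\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Sym_m$ be the space of real \emph{symmetric} $m\times m$ matrices, and $\Dg_m\subseteq\Sym_m$ the subspace of \emph{diagonal} ones. For $n\geq m$, write $\St(m,n)=\{P\in\RR^{n\times m}:P^\T P=I_m\}$. Consider a set
\begin{equation}\label{eq:C}
\cC=\{A_1,\ldots,A_L\}\subseteq\Sym_m
\end{equation}
and a joint decomposition
\begin{equation}\label{eq:dec}
A_i=P^\T D^{(i)}P,\qquad P\in\RR^{n\times m},\quad D^{(i)}\in\Dg_n,\quad 1\leq i\leq L.
\end{equation}
Following Ding, Li and Zhang \cite{DLZ}, we say that $\cC$ is \emph{$\Dg_{m,n}$-SDO} if \eqref{eq:dec} holds with $P\in\St(m,n)$, and \emph{$\Dg_{m,n}$-SD} if it holds with $P$ of rank $m$. (Their normalization $\det(P^\T P)=1$ is obtained by scaling.) These are the two decomposition based forms of \emph{projective simultaneous diagonalization}. For $n=m$ they are the classical simultaneous diagonalizability by an orthogonal matrix (SDO) and by a congruence (SD). Let $\nO(m,L)$ and $\nS(m,L)$ be the smallest $n$ for which \emph{every} set \eqref{eq:C} has the respective property. It is proved in \cite{DLZ} that both numbers are at most $Lm$, and the last section of that paper asks for their values.

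The orthogonal notion has an earlier source in numerical integration. A set is $\Dg_{m,n}$-SDO exactly when its members are the leading blocks of commuting symmetric $n\times n$ matrices. Degani, Schiff and Tannor \cite{DST} introduced such \emph{commuting extensions} to compute cubature formulae. By counting parameters, they arrived at the expected size
\begin{equation}\label{eq:g}
g(m,L)=\frac{(L+1)\,m(m+1)}{2(m+L)}=\frac{(L+1)m}{2}-\frac{(L^2-1)\,m}{2(m+L)};
\end{equation}
see \cite[(14)]{DST}. They did not prove that extensions of about this size exist, and they noted that the count can be slightly too small. Extensions of a pair by one row and column were characterized in \cite{KSW}, and the uniqueness and computation of nonsymmetric extensions were studied in \cite{Koiran}. The non-orthogonal notion was introduced by Wang and Jiang \cite{WJ}, under the name $d$-RSDC, for \emph{quadratically constrained quadratic programming} (QCQP). They proved that $n=m+1$ is enough for almost every pair.

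The question is also one about the maximal real rank of partially symmetric $m\times m\times L$ tensors. Results on secant varieties, such as \cite{AB}, concern generic complex tensors and do not provide real decompositions of a given set. Blekherman and Teitler \cite{BT} proved that the maximal rank is at most twice the generic rank. Recently, Buczy\'nski and Micha{\l}ek \cite{BM} removed this factor asymptotically for unstructured three-way tensors whose sides grow in fixed proportions; for $m\times m\times m$ tensors they obtained $m^2/3+O(m^{3/2})$. Their tool is a regular decomposition of the zero tensor. For a fixed number of matrices, such a decomposition exceeds the parameter count by at least $m-O(L)$ terms (Remark~\ref{rem:zero}).

In this paper, we show that the count \eqref{eq:g} is correct in the worst case, up to an error that does not depend on $m$. Our main result (Theorem~\ref{thm:main}) is that
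\begin{equation}\label{eq:main}
g(m,L)\ \leq\ \nO(m,L)\ \leq\ g(m,L)+17L\qquad\text{for all } m\geq1 \text{ and } L\geq3.
\end{equation}
For fixed $L$ this gives the slope $(L+1)/2$ in $m$. For large $L$ it also confirms the second term of \eqref{eq:g}, which is about $-L^2/2$ when $m\gg L$. When $L$ is comparable to $m$, it determines a quantity of order $m^2$ within $O(m)$. Together with the elementary bound $m(m+1)/2$, it gives $\nO(m,L)\sim g(m,L)$ as $m\to\infty$, uniformly in $L\geq3$. We do not determine the exact value, and the case $L=2$ is not covered. The bounds for both notions are collected in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Bounds for the smallest dimension $n$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|c|l|c|c|c|}
\hline
Notion & Sets & Lower bound & Upper bound & Reference\\ \hline
$\Dg_{m,n}$-SDO & worst case, $L\geq3$ & $g(m,L)$ & $g(m,L)+17L$ & Thm.~\ref{thm:main}\\ \hline
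$\Dg_{m,n}$-SD & almost all, $L\geq4$ & $g(m,L-1)$ & $g(m,L-1)+17L$ & Cor.~\ref{cor:SD}(i)\\ \hline
$\Dg_{m,n}$-SD & worst case, $L\geq3$ & $g(m,L-1)$ & $g(m,L-1)+\frac m2+17L$ & Cor.~\ref{cor:SD}(ii)\\ \hline
\end{tabular}
\end{table}

The proof starts by diagonalizing one definite pencil, after which diagonal matrices can be added to the other $A_i$ at no cost. This step, and the grouping of the remaining matrices in pairs, go back to Atkinson and Stephens \cite{AS}. To spend fewer than $m$ terms on each pair, we construct a decomposition of a \emph{diagonal} tuple at which the differential is surjective, and conclude by scaling as in \cite{BM}. The differential is examined pair by pair through specializations, in the manner of \cite{Lickteig,AOP}. The new point is a family of decompositions that allows these specializations and keeps its sum diagonal at a bounded cost per pair. For even $L$, one group has three matrices. We treat it by a separate argument over a field of power series.

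The paper is arranged as follows. Section~\ref{sec:prelim} contains notation and elementary bounds. Section~\ref{sec:mod} presents two decomposition theorems modulo diagonal matrices. In Section~\ref{sec:SDO} we deduce \eqref{eq:main}, and in Section~\ref{sec:SD} its non-orthogonal counterparts. Applications are given in Section~\ref{sec:app}, and open questions in Section~\ref{sec:concl}. The two long proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $[m]=\{1,\ldots,m\}$, and $e_1,\ldots,e_m$ for the standard basis. For vectors $x,y\in\RR^m$, put
\[
xy=\tfrac12(xy^\T+yx^\T),\qquad x^2=xx^\T,\qquad x\RR^m=\{xy:y\in\RR^m\}.
\]
A $K$-tuple of symmetric matrices is an element of $\Sym_m\otimes\RR^K$, and a \emph{term} is a tuple of the form $x^2\otimes c$. A set of $L$ matrices may have repeated members, and ``almost all'' refers to Lebesgue measure on $\Sym_m^L$. We write $S\succ0$ if $S$ is symmetric positive definite.

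\subsection{Frames and parameter counts}

\begin{definition}
Let $S\succ0$. A \emph{frame of size $n$} for $(S;A_1,\ldots,A_L)$ is a list of vectors $v_1,\ldots,v_n$ such that $S=\sum_jv_j^2$ and every $A_i$ lies in $\spn\{v_1^2,\ldots,v_n^2\}$.
\end{definition}

Taking the $v_j^\T$ as the rows of $P$, we see that $\cC$ is $\Dg_{m,n}$-SDO if and only if $(I_m;A_1,\ldots,A_L)$ has a frame of size $n$. Likewise, $\cC$ is $\Dg_{m,n}$-SD if and only if it lies in the span of the squares of $n$ vectors that span $\RR^m$. Zero vectors are allowed, so both properties persist when $n$ increases. Completing $P\in\St(m,n)$ to an orthogonal matrix gives the equivalence with commuting extensions \cite[Theorem~5]{DST}.

Congruences carry frames to frames. Hence, by the spectral theorem,
\begin{equation}\label{eq:spectral}
(S;A)\text{ has a frame of size } m \text{ whenever } S\succ0 \text{ and } A\in\Sym_m.
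\end{equation}

\begin{lemma}\label{lem:count}
(i) If $n<g(m,L)$, the $\Dg_{m,n}$-SDO sets have measure zero.\\
(ii) If $n<g(m,L-1)$, the $\Dg_{m,n}$-SD sets have measure zero.\\
(iii) $\nS(m,L)\leq\nO(m,L)\leq m(m+1)/2$.
\end{lemma}

\begin{proof}
Let $M=m(m+1)/2$. The sets in (i) form a smooth image of $\St(m,n)\times\RR^{nL}$, which has dimension $nm-M+nL<LM$. The sets in (ii) are sums of $n$ terms $x^2\otimes c$ with $\|x\|=1$, and these depend on $n(m-1+L)<LM$ parameters. For (iii), choose $M$ vectors whose squares form a basis of $\Sym_m$, and apply a congruence that turns the sum of these squares into $I_m$.
\end{proof}

\subsection{Real closed fields}\label{sec:fields}
Let $\HH$ be the field of \emph{Hahn series} $x=\sum_{\alpha\in\RR}x_\alpha\tau^\alpha$ with real coefficients and well-ordered support. The least exponent of $x\neq0$ is denoted by $\ord x$, and $x$ is positive if its coefficient at that exponent is positive. We use the following standard facts; see \cite[Chapter~3]{ADH} and \cite{BCR}.
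\begin{itemize}
\item For every subgroup $\Gamma\subseteq\RR$, the series with exponents in $\Gamma$ form a subfield, which is complete for the ultrametric absolute value $|x|=e^{-\ord x}$.
\item The field $\HH$ is real closed. So is its subfield $\PP$ of \emph{Puiseux series}, that is, series with exponents in $\frac1N\ZZ$ for some $N$.
\item By the \emph{transfer principle}, a first-order statement about ordered fields, with real parameters, is true over $\RR$ if and only if it is true over $\PP$, and if and only if it is true over $\HH$.
\end{itemize}
For fixed sizes, the existence of a frame is such a statement. The norm of a matrix over $\HH$ is the largest ultrametric absolute value of its entries. We write $X=O(\tau^\alpha)$ if all entries have order at least $\alpha$, and $X=o(1)$ if all entries have positive order. For $X=o(1)$, the binomial series defines $(I+X)^{-1/2}$.

\section{Simultaneous decomposition modulo diagonal matrices}\label{sec:mod}

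In this section, we consider sets whose diagonal entries may be changed freely. The proofs of the two theorems are deferred to Appendix~\ref{app}.

\subsection{An even number of matrices}
For an even integer $K\geq0$, put
\begin{equation}\label{eq:rho}
\rho(m,K)=\min\left\{\frac{Km}{2},\ \frac{Km^2}{2(m+K)}+12K\right\}.
\end{equation}

\begin{theorem}\label{thm:even}
Let $K$ be even and $B_1,\ldots,B_K\in\Sym_m$. Then there are $r\leq\rho(m,K)$ vectors $v_1,\ldots,v_r\in\RR^m$ such that
\begin{equation}\label{eq:moddiag}
B_i\in\Dg_m+\spn\{v_1^2,\ldots,v_r^2\},\qquad 1\leq i\leq K.
\end{equation}
\end{theorem}

The proof rests on the following criterion.

\begin{lemma}\label{lem:regular}
Suppose that $\sum_{j=1}^rv_j^2\otimes c_j\in\Dg_m\otimes\RR^K$ and
\begin{equation}\label{eq:regular}
\Dg_m\otimes\RR^K+\sum_{j=1}^r\left(v_j\RR^m\otimes c_j+v_j^2\otimes\RR^K\right)=\Sym_m\otimes\RR^K.
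\end{equation}
Then every element of $\Sym_m\otimes\RR^K$ is the sum of a diagonal tuple and $r$ terms.
\end{lemma}

\begin{proof}
Consider the map $(D,x_j,b_j)\mapsto D+\sum_jx_j^2\otimes b_j$, where $D\in\Dg_m\otimes\RR^K$. By assumption, it vanishes at a point where its differential is onto. Its image therefore contains a neighborhood of zero. The image is also closed under scaling.
\end{proof}

\begin{remark}\label{rem:zero}
It matters that the sum in Lemma~\ref{lem:regular} may be a nonzero diagonal tuple. Suppose that $\sum_{j=1}^nv_j^2\otimes c_j=0$ in $\Sym_m\otimes\RR^{L+1}$, and that the differential of this sum is onto. Then the $v_j$ span $\RR^m$, and contraction with $e_1,\ldots,e_m$ gives $m$ independent linear relations among the $v_j\otimes c_j$. So the differential has rank at most $(n-m)m+n(L+1)$, which forces $n\geq g(m,L)+m-O(L)$.
\end{remark}

\subsection{Three matrices}
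We first give a sufficient condition for a pair to have a short commuting extension. The joint eigenvalues of the extension lie on the curve $y=x^3$; the scalar moment problem on that curve was solved in \cite{Fialkow}.

\begin{lemma}\label{lem:cubic}
Over a real closed field, let $A,B$ be symmetric $m\times m$ matrices and $S=B-A^3$. Suppose that an $m\times k$ matrix $W$ satisfies
\begin{equation}\label{eq:W}
W^\T SW=0,\qquad W^\T ASW=W^\T SAW\succ0.
\end{equation}
Then $(I_m;A,B)$ has a frame of size $2m-k$.
\end{lemma}

\begin{proof}
Let $H=W^\T SAW$, let $\Pi$ be the orthogonal projector onto $(\ran W+\ran AW)^\perp$, and put
\[
G=SWH^{-1}W^\T S+\Pi .
\]
This matrix is positive semidefinite, with $GW=0$ and $GAW=SW$. If $Gx=0$, then $x=W\alpha+AW\beta$ and $0=W^\T Sx=H\beta$. So $\ker G=\ran W$, which has dimension $k$. Write $G=XX^\T$, where the $m-k$ columns of $X$ form a basis of $(\ran W)^\perp$. The symmetric matrix $S-AG-GA$ annihilates $W$, so it equals $XCX^\T$ for a symmetric $C$. For
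\[
\tilde A=\begin{bmatrix}A&X\\X^\T&C\end{bmatrix},
\]
the leading block of $\tilde A^3$ is $A^3+AG+GA+XCX^\T=B$. Hence $(\tilde A,\tilde A^3)$ is a commuting extension of $(A,B)$.
\end{proof}

For a given pair, a solution of \eqref{eq:W} with $k=\lfloor m/2\rfloor$ need not exist. A suitable choice of the diagonals produces one.

\begin{theorem}\label{thm:triple}
Let $E_0,E_1,E_2=o(1)$ be symmetric $m\times m$ matrices over $\PP$. Then there are diagonal matrices $D_1,D_2$ over $\HH$ such that $(I_m+E_0;\,D_1+E_1,\,D_2+E_2)$ has a frame of size $\lceil3m/2\rceil$ over $\HH$.
\end{theorem}

\section{The smallest dimension in the orthogonal case}\label{sec:SDO}

In this section, we combine Theorems~\ref{thm:even} and~\ref{thm:triple}. The arithmetic is contained in the next lemma.

\begin{lemma}\label{lem:arith}
Let $L+1=K+\kappa$, where $K\geq0$ is even and $2\leq\kappa\leq5$. Then
\[
\lceil\kappa m/2\rceil+\rho(m,K)\leq\min\left\{\lceil(L+1)m/2\rceil,\ g(m,L)+17L\right\}.
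\]
\end{lemma}

\begin{proof}
The first bound follows from $\rho(m,K)\leq Km/2$. For the second, note that
\[
m\leq\frac{m^2}{m+K}+K,\qquad \frac{m^2}{m+K}\leq\frac{m^2}{m+L}+(L-K)\leq\frac{m(m+1)}{m+L}+4 .
\]
Therefore
\[
\lceil\kappa m/2\rceil+\rho(m,K)\leq\frac{L+1}{2}\cdot\frac{m^2}{m+K}+\frac{29K+1}{2}\leq g(m,L)+2(L+1)+\frac{29K+1}{2},
\]
and it remains to use $K\leq L-1$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $m\geq1$ and $L\geq3$,
\[
g(m,L)\leq\nO(m,L)\leq\min\left\{\lceil(L+1)m/2\rceil,\ g(m,L)+17L\right\}.
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:count}(i). Let $\cC$ be as in \eqref{eq:C}. Put $\kappa=4$ if $L$ is odd and $\kappa=5$ if $L$ is even, so that $K=L+1-\kappa$ is even and nonnegative. By Lemma~\ref{lem:arith} and the transfer principle, it suffices to find a frame for $(I_m;A_1,\ldots,A_L)$ over $\HH$ of size at most $\lceil\kappa m/2\rceil+\rho(m,K)$.

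The matrix $I_m-\tau A_1$ is positive definite over $\PP$. So there is an invertible $Q$ over $\PP$ such that $Q^\T(I_m-\tau A_1)Q=2I_m$ and $Q^\T A_2Q$ is diagonal. The first equation implies $Q=O(1)$. Put $B_i=Q^\T A_iQ$. Since $Q^\T Q=2I_m+\tau B_1$, we need a frame for
\[
(2I_m+\tau B_1;\ B_1,\ldots,B_L).
\]

Theorem~\ref{thm:even} holds over $\PP$ by transfer. Apply it to the $K$ matrices $B_\kappa,\ldots,B_L$, and let $v_1,\ldots,v_r$ be the resulting vectors. After multiplying them by a power of $\tau$, we have
\[
E_0:=\tau B_1-\sum_{j=1}^rv_j^2=o(1).
\]
If $\kappa=4$, let $\{w_l\}$ be a frame of size $m$ for $(I_m+E_0;B_3)$, as in \eqref{eq:spectral}. If $\kappa=5$, let $\{w_l\}$ be the frame of size $\lceil3m/2\rceil$ given by Theorem~\ref{thm:triple} with $E_1=\tau B_3$ and $E_2=\tau B_4$.

Consider the list formed by all $e_k$, all $v_j$ and all $w_l$. It has $\lceil\kappa m/2\rceil+r$ members, and their squares add up to
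\[
I_m+\sum_jv_j^2+(I_m+E_0)=2I_m+\tau B_1 .
\]
The span of the squares contains this sum and all diagonal matrices, hence $B_1$ and $B_2$. It contains the $B_i$ with $3\leq i<\kappa$ by the choice of the $w_l$, and those with $i\geq\kappa$ by the choice of the $v_j$. So the list is the required frame.
\end{proof}

\begin{corollary}\label{cor:asym}
For $L\geq3$, the following estimates hold with absolute constants.\\
(i) If $m\geq L^2$, then $\nO(m,L)=(L+1)m/2-L^2/2+O(L)$.\\
(ii) For all $m$, we have $\nO(m,L)=\bigl(1+O(m^{-1/2})\bigr)\,g(m,L)$.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and \eqref{eq:g}. By Theorem~\ref{thm:main} and Lemma~\ref{lem:count}(iii),
\[
0\leq\frac{\nO(m,L)}{g(m,L)}-1\leq\min\left\{\frac{34(m+L)}{m^2},\ \frac{m-1}{L+1}\right\}.
\]
For (ii), use the first entry if $L\leq m^{3/2}$, and the second otherwise.
\end{proof}

\begin{example}[A set which exceeds the parameter count]
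Let $m=L=3$, so that $g(m,L)=4$. Choose $\cC$ so that $\cC\cup\{I_3\}$ spans the four-dimensional space $\{X\in\Sym_3:X_{11}=X_{22},\ X_{12}=0\}$. The squares of a frame of size four would all lie in this space. But $v^2$ lies in it only if $v$ is a multiple of $e_3$. Hence $\nO(3,3)\geq5$.
\end{example}

\section{The smallest dimension in the non-orthogonal case}\label{sec:SD}

Without orthogonality, the identity is no longer one of the matrices to be decomposed, and the parameter count becomes $g(m,L-1)$. In this section, we show that, up to $O(L)$, a set exceeds this count by no more than any one of its pairs exceeds $m$.

\begin{theorem}\label{thm:SD}
Let $\cC$ be as in \eqref{eq:C} with $L\geq4$. If $\{A_1,A_2\}$ is $\Dg_{m,m+\delta}$-SD, then $\cC$ is $\Dg_{m,n}$-SD for some
\[
n\leq g(m,L-1)+\delta+17(L-1).
\]
\end{theorem}

\begin{proof}
Take $m+\delta$ vectors that span $\RR^m$ and whose squares span a space containing $A_1$ and $A_2$. After a congruence, they include $e_1,\ldots,e_m$. Put $\kappa=2$ if $L$ is even and $\kappa=5$ if $L$ is odd, and let $K=L-\kappa$. Add the vectors given by Theorem~\ref{thm:even} for the last $K$ matrices. If $\kappa=5$, also add the frame given by Theorem~\ref{thm:triple} for $(E_0,E_1,E_2)=(\tau A_3,\tau A_4,\tau A_5)$.

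We now have at most $\delta+\lceil\kappa m/2\rceil+\rho(m,K)$ vectors that span $\HH^m$, and $\cC$ lies in the span of their squares. Apply the transfer principle, and Lemma~\ref{lem:arith} with $L-1$ in place of $L$.
\end{proof}

\begin{corollary}\label{cor:SD}
(i) Let $L\geq4$. For almost every set $\cC$, the smallest $n$ such that $\cC$ is $\Dg_{m,n}$-SD lies between $g(m,L-1)$ and $g(m,L-1)+17L$. The upper bound also holds for every set whose span contains a positive definite matrix.\\
(ii) For $L\geq3$, we have $g(m,L-1)\leq\nS(m,L)\leq g(m,L-1)+m/2+17L$.
\end{corollary}

\begin{proof}
The lower bounds are Lemma~\ref{lem:count}(ii). Wang and Jiang proved that $\{A_1,A_2\}$ is $\Dg_{m,m+1}$-SD whenever $A_1$ is nonsingular and $A_1^{-1}A_2$ has simple eigenvalues; see \cite{WJ} and \cite[Section~5.1]{DLZ}. So we may take $\delta=1$ for almost every set. If the span contains a positive definite matrix, we may change the generators so that $A_1\succ0$, and then $\delta=0$ by \eqref{eq:spectral}. This proves (i). Part (ii) follows from Theorem~\ref{thm:main}, because
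\[
g(m,L)-g(m,L-1)=\frac{m(m+1)(m-1)}{2(m+L)(m+L-1)}\leq\frac m2 .\qedhere
\]
\end{proof}

\begin{example}[A pair which needs $\delta\geq m/2$]
Let $m=2k$, $A_1=\left[\begin{smallmatrix}0&I_k\\I_k&0\end{smallmatrix}\right]$ and $A_2=\left[\begin{smallmatrix}I_k&0\\0&-I_k\end{smallmatrix}\right]$. In \eqref{eq:dec}, delete the indices at which both diagonal matrices vanish. Then $D^{(1)}+\mathrm iD^{(2)}$ is invertible and $P$ still has rank $m$. Sylvester's inequality gives $k=\operatorname{rank}(A_1+\mathrm iA_2)\geq2m-n$, so $n\geq3m/2$. Thus Theorem~\ref{thm:SD} alone cannot remove the term $m/2$ from Corollary~\ref{cor:SD}(ii).
\end{example}

\section{Applications to QCQP and independent component analysis}\label{sec:app}

\subsection{Separable reformulations of QCQP}
Let $q_i(x)=x^\T A_ix+a_i^\T x+b_i$ for $1\leq i\leq L$, where $L\geq3$. Consider the problem of minimizing $q_1$ subject to $q_i\leq0$ for $i\geq2$. Take a decomposition \eqref{eq:dec} with $P\in\St(m,n)$, and complete $P$ to an orthogonal matrix $[P\ P_\perp]$. With $y=Px$, the problem becomes
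\[
\begin{array}{ll}
\min & y^\T D^{(1)}y+(Pa_1)^\T y+b_1\\
\text{s.t.} & y^\T D^{(i)}y+(Pa_i)^\T y+b_i\leq0,\quad 2\leq i\leq L,\\
& P_\perp^\T y=0 .
\end{array}
\]
This is the lifting used in \cite{WJ}. All quadratic functions are now separable, and $\|y\|=\|x\|$, so a norm constraint can be added without increasing $n$. By Theorem~\ref{thm:main}, every instance has such a lifting with at most $g(m,L)+17L$ variables. By Lemma~\ref{lem:count}, almost no instance has one with fewer than $g(m,L)$.

\subsection{Slices of cumulant tensors}
For \emph{independent component analysis}, it is shown in \cite[Section~8]{DLZ} that the matrix slices of a cumulant tensor of order $d$ in $m$ variables are $\Dg_{m,n}$-SDO for $n\geq m^{d-1}$. By Lemma~\ref{lem:count}(iii), $m(m+1)/2$ is enough for every order. For $d=3$ and $m\geq3$, Theorem~\ref{thm:main} with $L=m$ gives the bound $(m+1)^2/4+17m$.

\section{Conclusions}\label{sec:concl}

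We have shown that, for $L\geq3$, no set of $L$ symmetric matrices needs a commuting extension larger than the parameter count plus $17L$. In the non-orthogonal case, the corresponding statement holds for almost all sets of $L\geq4$ matrices. We have not tried to optimize the constant. The following questions are not answered here.
\begin{itemize}
\item Is $\nO(m,L)=\lceil g(m,L)\rceil$ when $L\geq3$ and $m$ is large in terms of $L$?
\item For fixed $L\geq4$, does $\nS(m,L)-g(m,L-1)$ grow linearly in $m$?
\item Our proof gives no explicit bound on the norms of the matrices $D^{(i)}$. How small can they be when $n$ is close to $g(m,L)$?
\end{itemize}

\appendix

\section{Long proofs in Section~\ref{sec:mod}}\label{app}

\subsection{An even number of matrices}
The proof of Theorem~\ref{thm:even} needs three lemmas. Let $U\subseteq[m]$ have $p\geq2$ elements, and put $U^+=U\cup\{0\}$. A \emph{datum on $U$} consists of
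\begin{itemize}
\item $2p+1$ distinct real numbers $d_k$ $(k\in U)$ and $t_s$ $(s\in U^+)$;
\item four vectors $y_1,\ldots,y_4\in\RR^m$, and real numbers $\lambda_{s,i}$ $(s\in U^+,\ 1\leq i\leq4)$.
\end{itemize}
For $s\in U^+$, it defines
\begin{equation}\label{eq:datum}
u_s=\sum_{k\in U}\frac{e_k}{t_s-d_k},\qquad
v_s=u_s+\sum_{i=1}^4\lambda_{s,i}\,y_i,\qquad
\mu_s=\frac{\prod_{k\in U}(t_s-d_k)}{\prod_{s'\neq s}(t_s-t_{s'})}\neq0 .
\end{equation}
The vectors $u_s$ are familiar as eigenvectors of rank-one modifications of a diagonal matrix \cite{Golub}.

\begin{lemma}\label{lem:sum}
For every datum, the pair $\sum_{s\in U^+}\mu_s\,v_s^2\otimes(1,t_s)\in\Sym_m\otimes\RR^2$ can be made diagonal by adding $16$ terms.
\end{lemma}

\begin{proof}
For distinct $k,k'\in U$ and $\epsilon\in\{0,1\}$, the rational function
\[
t^\epsilon\prod_{l\in U\setminus\{k,k'\}}(t-d_l)\Big/\prod_{s\in U^+}(t-t_s)
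\]
has degree $\epsilon-3\leq-2$. So its residues add up to zero:
\[
\sum_{s\in U^+}\frac{\mu_s\,t_s^\epsilon}{(t_s-d_k)(t_s-d_{k'})}=0 .
\]
This says that $\sum_s\mu_su_s^2\otimes(1,t_s)$ is diagonal. Moreover, $v_s^2-u_s^2=(v_s-u_s)(v_s+u_s)$ lies in $\sum_iy_i\RR^m$. Hence each of the two matrices in the statement is a diagonal matrix plus four products $y_iz$. Each of these eight products is a difference of two squares.
\end{proof}

\begin{lemma}\label{lem:limit}
Partition $U$ into parts of size one or two. For $k\in U$, let $x_k$ be the sum of the $e_l$ over the part containing $k$. Let $z_k\in\RR^m$ $(k\in U)$ take at most four distinct nonzero values. Then there are data on $U$, depending on a small $\zeta>0$, such that
\[
\lim_{\zeta\to0}\,(t_k-d_k)\,v_k=x_k+z_k\qquad\text{for all }k\in U,
\]
and $t_k\to k$ whenever $\{k\}$ is a part.
\end{lemma}

\begin{proof}
Put $t_0=0$. For a part $\{k\}$, put $d_k=k$ and $t_k=k+\zeta$. For a part $\{k,k'\}$ with $k<k'$, put
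\[
d_k=k,\qquad d_{k'}=k+\zeta^2,\qquad t_k=k+\zeta,\qquad t_{k'}=k+2\zeta .
\]
For $k,l\in U$, the ratio $(t_k-d_k)/(t_k-d_l)$ tends to $1$ if $k$ and $l$ are in the same part, and to $0$ otherwise. So $(t_k-d_k)u_k\to x_k$. Let the $y_i$ include the nonzero values of the $z_k$, and choose the $\lambda_{k,i}$ so that $v_k-u_k=z_k/(t_k-d_k)$.
\end{proof}

Now let $K=2q$, and let $m$ and $p$ be even integers such that
\begin{equation}\label{eq:p}
2\leq p\leq m,\qquad p(m+K)\geq m(m+4).
\end{equation}
We call $1,\ldots,qp$ \emph{positions}. The \emph{label} of a position is its residue modulo $m$, taken in $[m]$. For $a\in[q]$, \emph{segment $a$} consists of the positions $(a-1)p+1,\ldots,ap$. Their labels are distinct, and form a set $U_a\subseteq[m]$. We choose one datum on each $U_a$, and mark the associated quantities with a superscript $(a)$.

\begin{lemma}\label{lem:span}
Under \eqref{eq:p}, the data can be chosen so that, for every $a\in[q]$,
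\begin{equation}\label{eq:Ra}
\Dg_m\otimes\RR^2+\sum_{k\in U_a}v_k^{(a)}\RR^m\otimes\bigl(1,t_k^{(a)}\bigr)+\sum_{b\neq a}\ \sum_{k\in U_b}\bigl(v_k^{(b)}\bigr)^2\otimes\RR^2=\Sym_m\otimes\RR^2 .
\end{equation}
\end{lemma}

\begin{proof}
The collections of $q$ data form a nonempty Zariski open subset of a real affine space. For each $a$, condition \eqref{eq:Ra} says that a matrix with rational entries has full row rank, so it is Zariski open. It is therefore enough to satisfy \eqref{eq:Ra} for each $a$ separately. The condition is unchanged when the $v_k^{(b)}$ are rescaled, and it is stable under small perturbations. So we may verify it at a limit provided by Lemma~\ref{lem:limit}.

\textbf{Step 1: choice of the limit.}
Fix $a$, and put $U=U_a$ and $J=[m]\setminus U$. A \emph{couple} is a set $\{k,k+1\}$ with $k$ odd. A \emph{round} is a set of $m$ positions of the form $(i-1)m+1,\ldots,im$; it contains every label once. Since $m$ and $p$ are even, the sets $U$ and $J$ are unions of couples, and the two positions of a round whose labels form a couple lie in one segment.

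There are $\lfloor qp/m\rfloor$ rounds, and every segment meets at most two of them. By \eqref{eq:p}, we have $qp/m\geq(m-p)/2+2$, and the right-hand side is an integer. So we can assign to each of the $(m-p)/2$ couples $\{h,h+1\}\subseteq J$ its own round, disjoint from segment $a$. In that round, for each couple $\{k,k+1\}\neq\{h,h+1\}$, we prescribe the following limit vectors at the positions labeled $k$ and $k+1$:
\begin{equation}\label{eq:limits}
\begin{array}{lll}
e_k+e_{k+1}+e_h, & e_k+e_{k+1}+e_{h+1}, & \text{if } k\in U;\\
e_k+e_h, & e_{k+1}+e_{h+1}, & \text{if } k\in J,\ k<h;\\
e_k+e_{h+1}, & e_{k+1}+e_h, & \text{if } k\in J,\ k>h.
\end{array}
\end{equation}
At every other position, with label $k$, we prescribe $e_k$. This includes all positions of segment $a$.

Lemma~\ref{lem:limit} realizes these limits in every segment. The parts of size two are the couples in the first line of \eqref{eq:limits}. The nonzero $z_k$ are the vectors $e_h,e_{h+1}$ of the at most two rounds that meet the segment. In segment $a$ all parts have size one, so $t_k^{(a)}\to k$.

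\textbf{Step 2: the limit spans.}
Let $\mathcal T$ be the left-hand side of \eqref{eq:Ra} at this limit. It contains $\Dg_m\otimes\RR^2$, the spaces $x^2\otimes\RR^2$ for all $x$ in \eqref{eq:limits}, and
\begin{equation}\label{eq:own}
e_ke_l\otimes(1,k),\qquad k\in U,\ l\in[m].
\end{equation}
We check that $e_ke_l\otimes\RR^2\subseteq\mathcal T$ for all $k\neq l$, after one adjustment of the limit in Case 3.

\emph{Case 1: both indices are in $U$.} This follows from \eqref{eq:own}, since $(1,k)$ and $(1,l)$ span $\RR^2$.

\emph{Case 2: one index is in $U$.} Let $\{k,k+1\}\subseteq U$ be a couple and $l\in J$. By the first line of \eqref{eq:limits} and Case 1,
\[
(e_ke_l+e_{k+1}e_l)\otimes\RR^2\subseteq\mathcal T.
\]
Subtracting the elements \eqref{eq:own}, we obtain $e_{k+1}e_l\otimes(1,k)$ and $e_ke_l\otimes(1,k+1)$. Together with \eqref{eq:own}, these span $e_ke_l\otimes\RR^2$ and $e_{k+1}e_l\otimes\RR^2$.

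\emph{Case 3: both indices are in $J$.} Let $\{k,k+1\}$ and $\{h,h+1\}$ be couples in $J$ with $k<h$. Modulo $\Dg_m$, the round of $\{h,h+1\}$ supplies $e_ke_h$ and $e_{k+1}e_{h+1}$, and the round of $\{k,k+1\}$ supplies $e_he_{k+1}$ and $e_{h+1}e_k$. Only the products $e_he_{h+1}$ remain. For these we use the position labeled $h$ in the round of $\{h,h+1\}$, which has played no role so far, and prescribe there $e_h+e_{h+1}$ instead of $e_h$. Lemma~\ref{lem:limit} still applies, because $e_{h+1}$ is already one of the two vectors attached to that round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Let $K=2q\geq2$. For large $t$, each $(B_{2a-1}+tI_m;B_{2a})$ has a frame of size $m$ by \eqref{eq:spectral}. This gives \eqref{eq:moddiag} with $r=qm$.

For the second bound in \eqref{eq:rho}, assume first that $m$ is even. Let $p$ be the least even integer with $p\geq m(m+4)/(m+K)$. We claim that $q(p+17)$ vectors suffice. If $p>m$, this follows from the first bound. Otherwise \eqref{eq:p} holds, and we take the data of Lemma~\ref{lem:span}.

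Write $\RR^K$ as a direct sum of $q$ copies of $\RR^2$. For each $a$, take the $p+1$ terms $\mu_s^{(a)}(v_s^{(a)})^2\otimes(1,t_s^{(a)})$ and the $16$ terms of Lemma~\ref{lem:sum}, with their coefficient vectors in the $a$-th copy. The sum of these $q(p+17)$ terms is diagonal. The left-hand side of \eqref{eq:regular} contains the left-hand side of \eqref{eq:Ra}, placed in the $a$-th copy, for every $a$. So \eqref{eq:regular} holds, and Lemma~\ref{lem:regular} proves the claim. Since $p\leq m^2/(m+K)+6$, we obtain
\[
r\leq q\left(\frac{m^2}{m+K}+23\right)\qquad\text{for even }m.
\]
If $m$ is odd, border the matrices with zeros, apply this bound in size $m+1$, and delete the last coordinate of each vector. The function $x^2/(x+K)$ has derivative at most $1$ for $x>0$, so $r\leq q\bigl(m^2/(m+K)+24\bigr)$, as required.
\end{proof}

\subsection{Three matrices}
The idea is to put algebraically independent infinitesimals on the diagonal. They single out a matching of the indices, which does not change when their signs are changed. The signs can then be chosen to suit the matching.

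Let $\gamma>0$, and choose $\omega_1,\ldots,\omega_m\in(0,\gamma)$ such that $\gamma,\omega_1,\ldots,\omega_m$ are linearly independent over $\mathbb Q$. Let $\Gamma$ be the group they generate, and $\FF\subseteq\HH$ the field of series with exponents in $\Gamma$. Put
\[
\sigma_i=\tau^{\omega_i},\qquad\Delta=\Diag(\sqrt{\sigma_1},\ldots,\sqrt{\sigma_m}),\qquad
\mathcal A=\{X\in\HH^{m\times m}:X_{ij}\in\sqrt{\sigma_i\sigma_j}\,\FF\ \text{ for all }i,j\}.
\]
Then $\mathcal A$ is an algebra that contains $I_m$ and is closed under transposition and limits.

\begin{lemma}\label{lem:matching}
For every skew-symmetric $\Omega\in\mathcal A$, there is $V\in\mathcal A$ with $V^\T V=I_m$ and $V=I_m+o(1)$ such that $V^\T\Omega V$ has at most one nonzero entry in each row.
\end{lemma}

\begin{proof}
We use induction on $m$. There is nothing to prove if $m\leq2$ or $\Omega=0$. A nonzero entry $\Omega_{ij}$ has order in $(\omega_i+\omega_j)/2+\Gamma$, and these cosets are distinct for distinct pairs $i<j$. So exactly one entry above the diagonal has the largest absolute value. After renumbering, it is $\Omega_{12}$. Write
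\[
\Omega=\begin{bmatrix}\Omega_0&X\\-X^\T&Y\end{bmatrix},
\]
where $\Omega_0$ is $2\times2$. Then $\|X\|,\|Y\|\leq\theta|\Omega_{12}|$ for some $\theta<1$, and $\|\Omega_0^{-1}\|=|\Omega_{12}|^{-1}$.

Consider the lower left $(m-2)\times2$ blocks $Z$ of elements of $\mathcal A$ with $\|Z\|\leq\theta$. They form a complete metric space. By the ultrametric inequality,
\[
Z\mapsto(-X^\T+YZ-ZXZ)\,\Omega_0^{-1}
\]
maps this space into itself with Lipschitz constant at most $\theta$. Its fixed point satisfies $-X^\T+YZ=Z(\Omega_0+XZ)$. Hence the first two columns of
\[
N=\begin{bmatrix}I_2&-Z^\T\\Z&I_{m-2}\end{bmatrix}
\]
span an $\Omega$-invariant subspace, and the other columns span its orthogonal complement. The matrix $N^\T N$ is block diagonal. So $V_1=N(N^\T N)^{-1/2}\in\mathcal A$ is orthogonal, equals $I_m+o(1)$, and makes $V_1^\T\Omega V_1$ block diagonal. Apply the induction hypothesis to the block of size $m-2$.
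\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triple}]
Choose $\gamma>0$ so that all exponents in $E_0,E_1,E_2$ lie in $\gamma\ZZ$. Then these matrices are $O(\tau^\gamma)$. We use the notation above. Let $\Lambda=\Diag(1,2,\ldots,m)$ and $R=(I_m+E_0)^{-1/2}$. For a sign vector $\eta\in\{\pm1\}^m$, define
\begin{gather*}
A=R(\Lambda+E_1)R,\qquad B_\eta=R\bigl(\Lambda^3+\Diag(\eta)\Delta^2+E_2\bigr)R,\\
S_\eta=B_\eta-A^3,\qquad\Omega_\eta=AS_\eta-S_\eta A .
\end{gather*}
These matrices have entries in $\FF$. We have $A=\Lambda+O(\tau^\gamma)$ and $S_\eta=\Diag(\eta)\Delta^2+O(\tau^\gamma)$. Since $0<\omega_i<\gamma$, it follows that
\begin{equation}\label{eq:lead}
\Delta^{-1}A\Delta=\Lambda+o(1),\qquad\Delta^{-1}S_\eta\Delta^{-1}=\Diag(\eta)+o(1).
\end{equation}
It suffices to find $\eta$ and an $m\times\lfloor m/2\rfloor$ matrix $W$ satisfying \eqref{eq:W} for $A$ and $S_\eta$. Indeed, Lemma~\ref{lem:cubic} and the congruence by $R^{-1}$ then prove the theorem, with $D_1=\Lambda$ and $D_2=\Lambda^3+\Diag(\eta)\Delta^2$.

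\textbf{Step 1: the matching.}
Write $S_+,\Omega_+$ for the matrices with all signs equal to $+1$. The matrix $\hat S=\Delta^{-1}S_+\Delta^{-1}$ lies in $\mathcal A$ and equals $I_m+o(1)$. Apply Lemma~\ref{lem:matching} to $\hat S^{-1/2}\Delta^{-1}\Omega_+\Delta^{-1}\hat S^{-1/2}$, and put $P_+=\Delta^{-1}\hat S^{-1/2}V\Delta$. By the definition of $\mathcal A$, the entries of $P_+$ lie in $\FF$. Moreover,
\begin{equation}\label{eq:Pplus}
P_+^\T S_+P_+=\Delta^2,\qquad\Delta(P_+-I_m)\Delta^{-1}=o(1),
\end{equation}
and the skew-symmetric matrix $P_+^\T\Omega_+P_+$ has at most one nonzero entry in each row. So there is a family $\mathcal M$ of $\lfloor m/2\rfloor$ disjoint pairs of indices such that the $(i,j)$ entry of this matrix vanishes unless $\{i,j\}\in\mathcal M$.

\textbf{Step 2: the signs.}
For each $\{i,j\}\in\mathcal M$ with $i>j$, put $\eta_i=1$ and $\eta_j=-1$. An unmatched index receives the sign $1$. Multiplying the coefficient of $\tau^{n_0\gamma+\sum n_i\omega_i}$ by $\prod_i\eta_i^{n_i}$ defines an automorphism of the field $\FF$ that preserves $\ord$. It fixes $A$, $R$ and $E_2$, and sends $\sigma_i$ to $\eta_i\sigma_i$. So it sends $S_+$ to $S_\eta$ and $\Omega_+$ to $\Omega_\eta$. Let $P_\eta$ be the image of $P_+$. By \eqref{eq:Pplus},
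\begin{equation}\label{eq:Peta}
P_\eta^\T S_\eta P_\eta=\Diag(\eta)\Delta^2,\qquad\Delta P_\eta\Delta^{-1}=I_m+o(1),
\end{equation}
and $P_\eta^\T\Omega_\eta P_\eta$ is still supported on the pairs of $\mathcal M$.

\textbf{Step 3: the matrix $W$.}
Let $W_0$ have the columns $e_i+e_j$ for $\{i,j\}\in\mathcal M$, and put $W=P_\eta\Delta^{-1}W_0$. Then
\[
W^\T S_\eta W=W_0^\T\Diag(\eta)W_0=0 .
\]
The off-diagonal entries of $W^\T\Omega_\eta W$ vanish by the support property, and its diagonal entries vanish by skew-symmetry. Hence $W^\T AS_\eta W=W^\T S_\eta AW$, and this matrix is symmetric. Finally, $\Delta W=W_0+o(1)$ by \eqref{eq:Peta}, so \eqref{eq:lead} gives
\[
W^\T AS_\eta W=(\Delta W)^\T(\Delta^{-1}A\Delta)(\Delta^{-1}S_\eta\Delta^{-1})(\Delta W)=W_0^\T\Lambda\Diag(\eta)W_0+o(1).
\]
The leading matrix is diagonal, with entries $i-j>0$. Thus $W^\T AS_\eta W\succ0$, and \eqref{eq:W} holds.
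\end{proof}

\end{document}
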